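# Dynamics Aggregation Beyond Linearity: Reusable Modules Are Learnable Exactly When Their Bandits Are

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh (2024) showed that a linear MDP with local transitions needs a dimension that grows with the number of states $S$. They proposed to avoid this by reusing a few linear subMDPs along a known map. We determine exactly which classes of local dynamics can be reused in this way.

Take an arbitrary class of transition modules with $U$ possible outcomes. We prove that all MDPs assembled from the class can be learned with polynomially many episodes, independently of $S$, if and only if the ordinary multi-armed bandits over the class can be solved polynomially faster than by trying every arm. The reduction is black-box, assumes no linearity, convexity, eluder dimension or covering number, and depends on $U$ only through $\log U$. It yields a gap theorem: sample complexity $S^{0.99}$ implies sample complexity independent of $S$.

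We also determine the form of the cost. Bandit complexity $\varepsilon^{-p}$ becomes reinforcement learning complexity $\varepsilon^{-\Theta(p^2)}$ in the worst case, and a power of $\log U$ is unavoidable.

## 1 Introduction

Function approximation is meant to free reinforcement learning (RL) from the size of the state space. Lee and Oh (2024) observed that linear MDPs often fail to do so. If each state-action pair has at most $U$ successors, the feature dimension is at least $\lfloor S/U\rfloor$. Their remedy, *dynamics aggregation*, describes a large MDP as many copies of a few unknown pieces, connected in a known way.

Their guarantee still assumes that each piece is linear. Some assumption is needed, but nothing in the idea of reuse singles out linearity. This leads to our first question.

**Q1:** *For which classes of local dynamics does reuse make learning independent of $S$?*

One condition is clearly necessary. The known map can be a tree that lets the agent pick one of $B$ inputs, apply the unknown piece once, and collect a reward. So the bandit problems over the class must be solvable without trying every arm.

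This condition looks far too weak to be sufficient. A bandit learner sees all its arms, knows their reward functions, and can pull any arm repeatedly. Inside an MDP, inputs are reached through unknown dynamics, their rewards are unknown continuation values, and the same input may never occur twice. This raises a second question.

**Q2:** *How much harder is it to learn a module inside an MDP than on its own?*

We answer both questions for every class. Our contributions are the following.

- We define the *screening number* $\mathfrak s(\varepsilon)$. It is the smallest $B$ for which every $B$-armed bandit over the class can be solved to accuracy $\varepsilon$ with about $\varepsilon B$ pulls. The worst-case sample complexity grows linearly in $S$ until $S$ reaches this number (Theorem 1).
- We prove that the screening number also controls every multi-step system built from the class, whatever its size (Theorem 3). This characterizes polynomial learnability and rules out intermediate rates such as $\sqrt S$ (Corollary 1).
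- The main step removes the need to repeat an input (Lemmas 2–4). We show that its two costs are real: the accuracy exponent can be squared, and a power of $\log U$ is necessary (Theorem 2).

The results are statistical. We make no claim of computational efficiency, and we have not optimized the degrees of the polynomials.

## 2 Related Work

**Reinforcement Learning with General Function Approximation.** Known sufficient conditions for efficient RL include bounded eluder dimension (Osband and Van Roy, 2014), witness rank (Sun et al., 2019) and Bellman eluder dimension (Jin et al., 2021). Each comes with a covering number of a model or value class. The upper and lower bounds based on the decision-estimation coefficient (Foster et al., 2021) are also separated by such a term. For a model class, the log-covering number is of order $U$ as soon as one outcome law is unrestricted.

The closest black-box result is the KWIK reduction of Li et al. (2008), which turns a learner that knows what it knows into an RL algorithm. That learner must handle adversarial inputs, which already excludes thresholds. Our condition is necessary as well as sufficient.

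**Hierarchical Reinforcement Learning.** Our model, with shared outcome laws and a known next-state rule, follows the relocatable action models of Leffler et al. (2007). Guarantees for reuse are known for tabular pieces (Wen et al., 2020), linear pieces (Lee and Oh, 2024) and exogenous noise (Wan et al., 2024). Jonsson et al. (2026) give sufficient conditions for hierarchical best policy identification. These works do not characterize which classes can be reused.

**Bandit Learnability.** Hanneke and Wang (2024) and Chen et al. (2024) characterize the learnability of noisy bandits on a fixed arm set. We use bandit complexity as a primitive, and our arms may return informative outcomes. The eluder dimension and star number of the mean rewards (see Li et al., 2022) do not capture this complexity, as Example 3 shows.

**Techniques.** Several steps adapt known ideas.

- Lemma 1 uses a leave-one-out argument like the one behind inference dimension (Kane et al., 2017).
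- Lemma 2 uses the minimax-and-sparsify argument of Moran and Yehudayoff (2016).
- Lemma 3 combines minimum distance estimation (Yatracos, 1985) with the exponential mechanism (McSherry and Talwar, 2007), as in Bun et al. (2019).
- The outer loop of our algorithm is optimistic policy optimization with fresh on-policy data (Cai et al., 2020; Liu et al., 2023).
- Theorem 2 builds on polynomial secret sharing (Shamir, 1979).

## 3 Problem Setting

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. Let $\mathcal X$ be any set of *inputs*, and let $\mathcal O$ be a finite set of $U\ge2$ *outcomes*. A *module* $M$ assigns a distribution $M(\cdot\mid x)$ on $\mathcal O$ to each $x\in\mathcal X$. Throughout, $\mathcal C$ is an arbitrary known class of modules. All accuracy parameters lie in $(0,1]$. The notation $\widetilde O(Y)$ hides powers of $\log Y$.

### 3.2 Aggregated, Episodic MDPs

**Definition 1 (System).** A *system over $\mathcal C$* has $S<\infty$ states, $A\ge2$ actions, horizon $H\ge2$ and $N\ge1$ types. The learner knows:

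- the rewards $r_h(s,a)\in[0,1]$;
- a type $\iota_h(s,a)\in\{0,\dots,N\}$ and an input $x_h(s,a)\in\mathcal X$ for each $(h,s,a)$;
- a *wiring* $W_h(\cdot\mid s,a,o)$, which is a distribution over states.

The modules $M_1,\dots,M_N\in\mathcal C$ and the initial distribution $\rho$ are unknown.

Each episode starts at an independent $s_1\sim\rho$. After action $a$ in state $s$ at step $h$, the learner observes $o\sim M_{\iota_h(s,a)}(\cdot\mid x_h(s,a))$ and moves to $s'\sim W_h(\cdot\mid s,a,o)$. Type $0$ always returns a fixed outcome, so it represents a known transition.

Let $V^\pi$ be the expected total reward of policy $\pi$, and let $V^*=\max_\pi V^\pi$. A learner *$\varepsilon$-solves* a system if its output satisfies $\mathbb E[V^*-V^{\hat\pi}]\le\varepsilon$ for every choice of the unknowns.

Exact dynamics aggregation is a special case. The state is the pair (subMDP index, aggregated state). The input is (aggregated state, action), and the outcome is the next aggregated state or exit. As in Lee and Oh's definition of aggregated Q-values, an exit determines the pair it leads to. Thus $U$ is the size of one aggregated subMDP. Step-dependent modules are covered by using $NH$ types.

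A module can also be a whole subMDP, with an entrance and an internal policy as input and the internal trajectory as outcome.

### 3.3 Bandits over a Class

An *arm* is a pair $z=(x,R)$ with $x\in\mathcal X$ and $R:\mathcal O\to[0,1]$. Its mean is
$$\mu_M(z)=\sum_oM(o\mid x)R(o).$$
A *$B$-armed bandit over $\mathcal C$* is a known list of $B$ arms, with repetitions allowed. Pulling $(x,R)$ returns $o\sim M(\cdot\mid x)$, where $M\in\mathcal C$ is unknown.

Let $n(\varepsilon,B)$ be the least $n$ with the following property. Every such list has a randomized adaptive strategy that makes at most $n$ pulls and recommends an arm with expected suboptimality at most $\varepsilon$, for every $M\in\mathcal C$.

**Definition 2 (Screening number).**
$$\mathfrak s(\varepsilon)=\min\{B:\ n(\varepsilon,B)+1\le\varepsilon B\},\qquad\min\emptyset=\infty.$$

The function $\mathfrak s$ is nonincreasing, and $\mathfrak s(\varepsilon)\ge1/\varepsilon$. The following examples are verified in Appendix A.3.

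**Example 1 (Linear modules).** If $M(\cdot\mid x)$ is linear in a known feature $\phi(x)\in\mathbb R^d$, then $\mathfrak s(\varepsilon)=\widetilde O(d^2/\varepsilon^3)$.

**Example 2 (An unknown boundary between two regimes).** Let $\mathcal X=\mathbb R$. The outcome law is $P$ for $x<\theta$ and $P'$ otherwise, where $\theta,P,P'$ are arbitrary and unknown. Then $\mathfrak s(\varepsilon)=\widetilde O(\varepsilon^{-3})$. This class is not convex, has infinite eluder dimension, and has log-covering number $\Omega(U)$ even on a single input.

**Example 3 (Informative outcomes).** For $x,\theta\in\{0,1\}^d$, let $M_\theta$ return $(\mathbb 1\{x=\theta\},i,\theta_i)$ with $i$ uniform in $[d]$. The mean rewards have star number and eluder dimension at least $2^d-1$. Yet $\mathfrak s(\varepsilon)=\widetilde O(d/\varepsilon)$.

Lee and Oh allow adversarial initial states. A result for general classes cannot allow them, because Example 2 then has linear regret (Appendix A.3).

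## 4 Limitations of Dynamics Aggregation

Below the screening number, reuse does not remove the dependence on $S$.

**Theorem 1.** *For every $B\ge2$ there is a system over $\mathcal C$ with $N=1$, $A=2$, $S\le4B$ and $H\le\log_2B+3$ that cannot be $\varepsilon$-solved with fewer than $n(\varepsilon,B)$ episodes. If $B<\mathfrak s(\varepsilon)$, this number exceeds $\varepsilon B-1$.*

A system can also be much harder than every bandit over its class.

**Theorem 2.** *Let $p\ge5$ and $J\ge1$ be integers, let $\varepsilon\le1/4$ be a power of two, and put*
$$L=(2\varepsilon)^{-(p-3)^{J+1}}.$$
*There is a class with*
$$\mathfrak s(\eta)\le(8/\eta)^p\ \text{ for all }\eta\in(0,1],\qquad\ln U\le4L^{J-1}\ln L,$$
*and a system over it, with $N=1$, $H=3$ and $A=L$, that cannot be $\varepsilon$-solved with $L/4$ episodes.*

This constrains any general upper bound in two ways.

1. **The exponent can be squared.** For $J=1$, both $\ln U$ and $\ln A$ are $O(p^2\ln(1/\varepsilon))$. Nevertheless $\frac14(2\varepsilon)^{-(p-3)^2}$ episodes are needed.
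2. **A power of $\log U$ is necessary.** Suppose that $O\big((H\ln A/\varepsilon)^c(\ln U)^{c'}\big)$ episodes suffice whenever $N=1$ and $\mathfrak s(\eta)\le(8/\eta)^5$. Fix $J$ with $2^{J+1}\ge4c$. Then $\varepsilon^{-c}=O(L^{1/4})$ and $\ln U\le L^J$. Letting $\varepsilon\to0$ forces $c'\ge3/(4J)>0$.

In the construction, repeated outcomes at one input reveal the optimal action. Single outcomes at many different inputs reveal almost nothing. The next section shows that such hiding can only cost a polynomial factor.

## 5 Optimistic Evaluators

**Definition 3 (Evaluator).** A *$(k,\ell)$-sample* $D$ is a list of $k$ arms with $\ell$ outcomes each. It is *drawn from $(\nu,M)$* if the arms are i.i.d. from $\nu$ and the outcomes are then drawn independently from $M$ at the arms' inputs.

A *$(k,\ell,\alpha)$-evaluator* is a function $u(D;z)\in[0,1]$ with the following properties. For every $M\in\mathcal C$, every finitely supported $\nu$, and $D$ drawn from $(\nu,M)$,
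$$\mathbb E\,u(D;z)\ge\mu_M(z)-\alpha\qquad\text{for every arm }z,\tag{E1}$$
$$\mathbb E\,u(D;z)\le\mathbb E\,\mu_M(z)+\alpha\qquad\text{for }z\sim\nu\text{ independent of }D.\tag{E2}$$

An evaluator is thus optimistic everywhere and accurate on the distribution of its data. A randomized evaluator can be replaced by its mean, so we treat evaluators as deterministic.

### 5.1 Evaluators from Bandit Strategies

A strategy that solves a bandit without touching some arm has implicitly certified an upper bound on that arm's mean. The first lemma extracts this certificate.

**Lemma 1.** *If $B=\mathfrak s((\alpha/6)^3)$ is finite, there is a $(B-1,\,2B^2,\,\alpha)$-evaluator.*

### 5.2 Evaluators without Repeated Inputs

Lemma 1 needs many outcomes at each input, and an MDP may supply only one. We remove this requirement in three steps.

First, the existence of an evaluator forces the class to be small on every finite set of arms.

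**Lemma 2.** *Suppose there is a $(k,\ell,\delta)$-evaluator. For every set $Z$ of $K$ arms there is $F\subseteq[0,1]^Z$ with*
$$\ln|F|\le\lceil\delta^{-2}\ln(2K)\rceil\,k\,(\ln K+\ell\ln U)$$
*such that every $M\in\mathcal C$ has some $f\in F$ with $\max_{z\in Z}|f(z)-\mu_M(z)|\le2\delta$.*

Second, small covers let us predict exponentially many rewards at a new input, from one outcome per training input. A *$q$-item* is a tuple $w=(x,R_1,\dots,R_q)$ of one input and $q$ reward functions.

**Lemma 3.** *Suppose there is a $(k,\ell,\delta)$-evaluator, and let $q\ge2$. There are an integer $m=\widetilde O(k\ell\delta^{-4}\ln U\ln^2q)$ and a prediction rule with the following property.*

*Let $w_1,\dots,w_m$ be i.i.d. $q$-items from any finitely supported law, and let $M\in\mathcal C$. Given the items and one outcome for each of the first $m-1$, the rule returns $\hat p\in[0,1]^q$ with*
$$\mathbb E\max_{j\le q}\big|\hat p_j-\mu_M(x_m,R_{m,j})\big|\le60\delta.$$

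Third, we estimate the expected output of an evaluator without running it. That expectation is a nested average over $k\ell$ outcomes. We estimate one level at a time, applying Lemma 3 simultaneously to all possible values of the earlier outcomes.

**Lemma 4.** *Suppose there are a $(k,\ell,\alpha)$-evaluator and a $(k',\ell',\delta)$-evaluator. Let $m$ be given by Lemma 3 for the second evaluator and $q=U^{k\ell}$. Then there is a $(k^2\ell m,\ 1,\ \alpha+60k\ell\delta)$-evaluator.*

## 6 Algorithm

Algorithm 1 uses an evaluator that needs one outcome per arm. It treats each state-action pair as an arm whose reward is the estimated continuation value. Different copies of a module have different continuation values, but they share the same data.

**Algorithm 1: Policy optimization with an optimistic evaluator**

**Inputs:** a $(k_1,1,\beta)$-evaluator $u$ and a number of rounds $T$.

**Initialize:** $\pi_1$ uniform, $m_1=\lceil Nk_1/\beta\rceil$, and $\lambda=H^{-1}\sqrt{8\ln A/T}$.

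For $t=1,\dots,T$:

1. Set $\hat Q_{t,H}=r_H$. At every step $h$, write $\hat V_{t,h}(s)=\sum_a\pi_{t,h}(a\mid s)\hat Q_{t,h}(s,a)$.
2. For $h=H-1,\dots,1$:
   - Assign to each $(s,a)$ the arm $z_h(s,a)$ with input $x_h(s,a)$ and reward
   $$R(o)=\frac1{H-h}\sum_{s'}W_h(s'\mid s,a,o)\,\hat V_{t,h+1}(s').$$
   - Run $m_1$ fresh episodes of $\pi_t$. Record the type, arm and outcome at step $h$. For $i\in[N]$, let $D_i$ consist of the first $k_1$ records of type $i$. Call $i$ *short* if it has fewer than $k_1$ records.
   - Set $\hat Q_{t,h}(s,a)=r_h(s,a)+(H-h)\,v$, where $i=\iota_h(s,a)$ and
   $$v=\begin{cases}\text{the known mean of }z_h(s,a)&\text{if }i=0,\\1&\text{if }i\text{ is short},\\u(D_i;z_h(s,a))&\text{otherwise.}\end{cases}$$
3. Update $\pi_{t+1,h}(a\mid s)\propto\pi_{t,h}(a\mid s)\exp(\lambda\hat Q_{t,h}(s,a))$.

**Output:** $\pi_t$ for a uniformly random $t\in[T]$.

By induction, $\hat Q_{t,h}\in[0,H-h+1]$. So every $z_h(s,a)$ is a valid arm.

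## 7 Sample Complexity Analysis

**Theorem 3 (Main theorem).** *Let $\mathcal C$ be any class of modules, and suppose that*
$$B=\mathfrak s\!\left(\Big(\frac{\varepsilon}{72H^2}\Big)^3\right)\qquad\text{and}\qquad\bar B=\mathfrak s\big(B^{-13}\big)$$
*are finite. Then Algorithm 1, with the evaluator of Lemma 4, $\varepsilon$-solves every system over $\mathcal C$ of horizon $H$ using at most*
$$C\,N\,\bar B^{6}\,(\ln U)^4\,\ln A$$
*episodes, where $C$ is an absolute constant.*

*In particular, if $d,p\ge1$ and $\mathfrak s(\eta)\le(d/\eta)^p$ for all $\eta$, then $N(dH/\varepsilon)^{O(p^2)}(\ln U)^4\ln A$ episodes suffice.*

**Corollary 1 (Characterization).** *Let $(\mathcal C_d)_{d\ge1}$ be any family of classes with $\ln U\le\mathrm{poly}(d)$. The following are equivalent.*

- *(a) Every system can be $\varepsilon$-solved with $\mathrm{poly}(d,N,H,\log A,1/\varepsilon)$ episodes.*
- *(b) For some $c>0$, every system can be $\varepsilon$-solved with $\mathrm{poly}(d,N,H,A,1/\varepsilon)\,S^{1-c}$ episodes.*
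- *(c) $n(\varepsilon,B)\le\mathrm{poly}(d,\log B,1/\varepsilon)$.*
- *(d) For some $c>0$, $n(\varepsilon,B)\le\mathrm{poly}(d,1/\varepsilon)\,B^{1-c}$.*
- *(e) $\mathfrak s(\varepsilon)\le\mathrm{poly}(d,1/\varepsilon)$.*

**Discussion of Theorem 3.** Corollary 1 answers Q1. To show that a class can be reused under every wiring, it suffices to beat exhaustive search polynomially in a problem with no states, contexts or planning. If this is impossible, no RL algorithm obtains a polynomial saving in $S$ on all wirings.

Theorems 2 and 3 together answer Q2. The worst-case accuracy exponent is $\Theta(p^2)$, and the dependence on the outcome space is polynomial in $\log U$.

Both costs come from the inability to repeat an input. If the learner may repeat a call to a module, Algorithm 1 can use the evaluator of Lemma 1 directly. The same proof then gives $N\,\mathrm{poly}(B)\ln A$ calls, with exponent $O(p)$ and no dependence on $U$.

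The theorem also tolerates approximate aggregation. Suppose each true outcome law is within total variation distance $\epsilon_p$ of its module. Then the suboptimality grows by at most $2H^2(k_1+1)\epsilon_p$, which is again independent of $S$ (Appendix C).

## 8 Conclusion

Dynamics aggregation removes the dependence on the state space, for every wiring, precisely when the bandits over its modules can be solved faster than by exhaustive search. Linearity is one of many ways to meet this condition.

Two questions remain open. One is to find the optimal constant in the exponent $\Theta(p^2)$ and the optimal power of $\log U$. The other is to identify the classes for which the reduction can be made computationally efficient.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Theorem 1

Take a list of $B$ arms that requires $n(\varepsilon,B)$ pulls. Place its arms, repeating some, on the leaves of a binary tree of depth $j=\lceil\log_2B\rceil$. The agent starts at the root and descends by known transitions.

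At a leaf with arm $(x,R)$, both actions call the module at $x$. The wiring then moves to a good state with probability $R(o)$, and to a bad state otherwise. The only reward is $1$ in the good state, at step $H=j+2$. The number of states is $2^{j+1}+1\le4B$.

One pull simulates one episode. A policy induces a distribution on the leaves, and its value is the corresponding average of the arm means. So a learner using $K$ episodes gives a bandit strategy with $K$ pulls and the same expected suboptimality. The last claim follows from Definition 2. ∎

### A.2 Proof of Theorem 2

**The class.** Put $r=p-3\ge2$ and $\gamma_j=(2\varepsilon)^{r^j}$ for $0\le j\le J$. Then $\gamma_{j+1}=\gamma_j^r\le\gamma_j/2$, and $L=\gamma_J^{-r}\ge16$ is a power of two. Identify $\mathcal X=[L]\times[L^2]$ with the field $\mathbb F$ of $L^3$ elements.

A module is specified by secrets $\sigma_0,\dots,\sigma_J$.

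- The first secret is $\sigma_0=\theta\in[L]$, encoded as an element of $\mathbb F$.
- For $j\ge1$, the secret $\sigma_j\in\mathbb F^{L^j}$ lists the coefficients of a polynomial $c_j:\mathbb F\to\mathbb F^{L^{j-1}}$ of degree less than $L$.

At input $x=(b,\xi)$, the outcome is a pair $(y,w)$ of independent variables.

- The bit $y$ equals $1$ with probability $\gamma_0\mathbb 1\{b=\theta\}$.
- For each $j\in[J]$ and $i\in\{0,1\}$, with probability $\gamma_j/2$ we have $w=(j,\,i,\,c_j(x)+i\sigma_{j-1})$. We call this a *share of level $j$*. With the remaining probability, $w=\bot$.

The class contains all choices of secrets. Since $6J\le L$, we have $U\le6JL^{3L^{J-1}}\le L^{4L^{J-1}}$.

**Its bandits are easy.** To *open an input to depth $j$*, pull it until both shares of each level $1,\dots,j$ have appeared. This reveals $\sigma_0,\dots,\sigma_{j-1}$ and $c_j(x)$. It takes at most $\sum_{i=1}^j4/\gamma_i\le8/\gamma_j$ pulls in expectation.

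Two modules that share $\sigma_0,\dots,\sigma_{j-1}$ are within total variation distance $\sum_{i\ge j}\gamma_i\le2\gamma_j$ at every input. This includes the case $j=0$. Fix $\eta$ and any list of arms.

*Case 1: some $\gamma_j\le\eta/8$.* Take the least such $j$. If $j\ge1$, open one input to depth $j$. The expected cost is at most $8\gamma_{j-1}^{-r}\le8(8/\eta)^r$. Recommend the best arm of any module consistent with the revealed secrets. Its suboptimality is at most $4\gamma_j\le\eta/2$.

*Case 2: $\gamma_J>\eta/8$.* Open $L$ distinct inputs of the list to depth $J$, or all of them if there are fewer. By interpolation, this determines the module on the whole list. The expected cost is at most $8L/\gamma_J\le8(8/\eta)^{r+1}$.

In both cases, give up if more than $2(8/\eta)^{r+2}$ pulls are needed. By Markov's inequality this has probability at most $\eta/2$. Hence $n(\eta,B)\le2(8/\eta)^{r+2}$ for all $B$. It follows that $\mathfrak s(\eta)\le(8/\eta)^{r+3}=(8/\eta)^p$.

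**The hard system.** At step 1 the agent chooses $b\in[L]$ and moves to $(b,\xi)$, with $\xi$ uniform in $[L^2]$. At step 2 the module is called at $(b,\xi)$, and the next state is $y$. At step 3 the reward is $y$. Thus $V^*=2\varepsilon$, and every choice $b\ne\theta$ has value zero.

Draw the secrets independently and uniformly, and consider a learner using $K\le L/4$ episodes. Compare this with an ideal experiment in which the last coordinate of every share is a fresh uniform vector.

Fix $\theta$ and a transcript whose values of $\xi$ are distinct. The secrets $\sigma_1,\dots,\sigma_J$ enter its probability only through the constraints that the shares take their recorded values. The constraints of level $j$ involve only $\sigma_{j-1}$ and $\sigma_j$. The values of $c_j$ at up to $L$ distinct inputs are independent and uniform.

Averaging over $\sigma_J$ therefore replaces the level-$J$ constraints by their probability in the ideal experiment, whatever $\sigma_{J-1}$ is. We then average over $\sigma_{J-1},\dots,\sigma_1$ in turn. So the transcript has the same probability in both experiments. The experiments thus differ in total variation by at most the probability of a repeated $\xi$, which is at most $K^2/(2L^2)\le1/32$.

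Until $\theta$ is played, the ideal experiment agrees with one in which $y$ is always zero. That experiment is independent of $\theta$. So in the ideal experiment, the output policy chooses $\theta$ with probability at most $(K+1)/L\le5/16$.

In the real experiment this probability is at most $11/32<1/2$. The expected suboptimality therefore exceeds $\varepsilon$ for some module. ∎

### A.3 The Examples

**Example 1.** Among the features of the listed arms, choose a basis of their span with maximal volume. By Cramer's rule, every listed feature has coefficients in $[-1,1]$ in this basis. Pull each basis arm $t$ times, and estimate every mean by the corresponding linear combination of empirical laws. Each error is sub-Gaussian with variance proxy $d/(4t)$. The empirically best arm has expected suboptimality at most $\sqrt{2d\ln(2B)/t}$. Hence $n(\varepsilon,B)=O(d^2\varepsilon^{-2}\ln(2B))$.

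**Example 2.** Sort the arms by input. Every arm has the same outcome law as one of the two extreme arms. Sample those two arms to estimate all $B$ rewards under both laws to accuracy $\varepsilon/16$.

If the two estimates of every reward differ by at most $\varepsilon/4$, use the first set of estimates. Otherwise some reward separates the two laws. Use it to locate the boundary by binary search, with $O(\varepsilon^{-2}\ln(B/\varepsilon))$ pulls per step. With the total failure probability set to $\varepsilon/4$, this gives $n(\varepsilon,B)=O(\varepsilon^{-2}\ln^2(2B/\varepsilon))$.

The class contains the deterministic thresholds, so its eluder dimension is infinite. Now consider a system whose initial state is an input and whose agent must guess the outcome. Let $\theta$ be uniform in $[0,1]$, and let an adversary present the points of a binary search for $\theta$. Each guess is correct with probability $1/2$. The expected regret over $K$ episodes is then $K/2$, with $O(2^K)$ states.

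**Example 3.** Any $\lceil d\ln(d/\varepsilon)\rceil$ pulls reveal $\theta$ with probability at least $1-\varepsilon$. When the reward is the first coordinate of the outcome, the means are the indicators of single points. This gives the lower bounds on the star number and the eluder dimension.

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 1

Put $\kappa=\alpha/6$ and $n=n(\kappa^3,B)$. Then $n+1\le\kappa^3B$ and $B\ge\kappa^{-3}$. For every list of $B$ arms, fix a strategy with at most $n$ pulls and expected suboptimality at most $\kappa^3$. Let $G=\{0,\kappa,2\kappa,\dots\}\cap[0,1]$.

**Construction.** The sample has arms $z_b=(x_b,R_b)$ for $b\in[B-1]$. Let $c_b$ be the average of $R_b$ over the first $B^2$ outcomes of arm $b$, rounded down to $G$.

For a query $z$ and a candidate $c\in G$, put $(z_0,c_0)=(z,c)$. Form the $B$ shifted arms
$$\Big(x_b,\ \frac{1+R_b-c_b}{2}\Big),\qquad b=0,\dots,B-1.$$
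Shuffle them uniformly and run the strategy for the resulting list. Answer pulls of an arm $b\ge1$ with its remaining $B^2\ge n$ outcomes, in order. Abandon the run if arm $0$ is pulled.

*Accept* $c$ if arm $0$ is neither pulled nor recommended. Use the same shuffle and random seed for all $c$. Let $u(D;z)$ be the smallest accepted value, or $1$ if there is none.

**Proof of (E1).** By Chebyshev's inequality, all $B-1$ averages are within $\kappa$ of their means, except with probability at most $B/(4B^2\kappa^2)\le\kappa/4$. Condition on the arms and their first $B^2$ outcomes, and suppose this event holds. Then $\mu_M(z_b)-c_b\le2\kappa$ for all $b\ge1$.

Let $c<\mu_M(z)-3\kappa$. The mean of shifted arm $0$ then exceeds that of every other shifted arm by more than $\kappa/2$. Our run agrees with a genuine run under $M$ until arm $0$ is pulled. So acceptance implies that the genuine run recommends an arm with suboptimality above $\kappa/2$. By Markov's inequality, this has probability at most $2\kappa^2$.

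There are at most $1/\kappa$ such candidates $c$. Therefore
$$\mathbb E\,u(D;z)\ge\mu_M(z)-3\kappa-2\kappa-\kappa/4\ge\mu_M(z)-\alpha.$$

**Proof of (E2).** For the analysis only, give $z\sim\nu$ its own $2B^2$ outcomes. Define $c^*$ from them in the same way as $c_b$. The $B$ arms, together with their outcomes, are now i.i.d. So after shuffling, the position of arm $0$ is uniform and independent of the shuffled data.

The genuine run with $c_0=c^*$ pulls or recommends at most $n+1$ positions. Thus $c^*$ is accepted with probability at least $1-(n+1)/B\ge1-\kappa^3$. Since $c^*$ is an unbiased average rounded down,
$$\mathbb E\,u(D;z)\le\mathbb E\,c^*+\kappa^3\le\mathbb E\,\mu_M(z)+\alpha.\qquad∎$$

### B.2 Proof of Lemma 2

There are at most $(KU^\ell)^k$ samples $D$ with arms in $Z$. Put $t=\lceil\delta^{-2}\ln(2K)\rceil$. Let $F$ consist of all averages of $t$ functions $u(D;\cdot)$, restricted to $Z$. This set has the claimed size.

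Fix $M$. For each distribution $\nu$ on $Z$, let $v_\nu(z)=\mathbb E\,u(D;z)$ with $D$ drawn from $(\nu,M)$. Let $\mathcal V\subseteq\mathbb R^Z$ be the convex hull of these vectors. It is compact because $\nu\mapsto v_\nu$ is continuous.

By (E1), every $v\in\mathcal V$ satisfies $v\ge\mu_M-\delta$ on $Z$. By the minimax theorem and (E2),
$$\min_{v\in\mathcal V}\max_{z\in Z}\big(v(z)-\mu_M(z)\big)=\max_\nu\min_{v\in\mathcal V}\langle\nu,v-\mu_M\rangle\le\max_\nu\langle\nu,v_\nu-\mu_M\rangle\le\delta.$$
So some $v\in\mathcal V$ is within $\delta$ of $\mu_M$ everywhere on $Z$.

This $v$ is a mixture of the functions $u(D;\cdot)$. Draw $t$ of them independently from the mixture. By Hoeffding's inequality, their average is within $\delta$ of $v$ on all of $Z$, except with probability at most $2Ke^{-2t\delta^2}<1$. So some element of $F$ is within $2\delta$ of $\mu_M$. ∎

### B.3 Proof of Lemma 3

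Let $Z$ be the set of the at most $mq$ arms $(x_i,R_{i,j})$. Let $F$ be the cover from Lemma 2. It depends only on the set $Z$, and
$$\ln|F|=O\big(\delta^{-2}k\ell\ln U\,\ln^2(2mq)\big).$$
We can therefore fix $m$ of the stated order such that $\ln(2|F|^2)\le\delta^2m$ always holds.

**The rule.** For functions $f,g$ on $Z$, let
$$d_i(f,g)=\max_j|f(x_i,R_{i,j})-g(x_i,R_{i,j})|.$$
Let $z_i^{fg}=(x_i,R_i^{fg})$ be the first arm of item $i$ that attains this maximum. Let $\sigma_i^{fg}\in\{-1,1\}$ be the sign of $f-g$ at that arm, with the sign of zero taken to be $1$. For $t\in\{m-1,m\}$, define
$$\Gamma_t(f)=\max_{g\in F}\sum_{i\le t}\sigma_i^{fg}\big(f(z_i^{fg})-R_i^{fg}(o_i)\big),\qquad P_t(f)\propto e^{-\Gamma_t(f)}\quad(f\in F).$$
The rule outputs $\hat p_j=\mathbb E_{f\sim P_{m-1}}f(x_m,R_{m,j})$. The outcome $o_m$ and the law $P_m$ are used only in the analysis.

**Accuracy of $P_m$.** Define
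$$\Xi=\max_{f,g\in F}\Big|\sum_{i\le m}\sigma_i^{fg}\big(\mu_M(z_i^{fg})-R_i^{fg}(o_i)\big)\Big|.$$
Given the items, each of these sums has independent centered terms, and each term lies in an interval of length one. The sub-Gaussian maximal inequality gives
$$\mathbb E\,\Xi\le\sqrt{m\ln(2|F|^2)/2}\le\delta m/\sqrt2.$$

Let $f^*\in F$ be within $2\delta$ of $\mu_M$ on $Z$. Then $\Gamma_m(f^*)\le2\delta m+\Xi$. For any $f\in F$, taking $g=f^*$ shows that
$$\Gamma_m(f)\ge\sum_{i\le m}d_i(f,f^*)-2\delta m-\Xi.$$
The Gibbs variational principle gives $\mathbb E_{f\sim P_m}\Gamma_m(f)\le\Gamma_m(f^*)+\ln|F|$. Combining these bounds with $d_i(f^*,\mu_M)\le2\delta$, we obtain
$$\frac1m\sum_{i\le m}\mathbb E\,\mathbb E_{f\sim P_m}d_i(f,\mu_M)\le6\delta+\frac{2\,\mathbb E\,\Xi+\mathbb E\ln|F|}{m}\le8\delta.$$

The law $P_m$ is symmetric in the i.i.d. pairs $(w_i,o_i)$. So all $m$ terms of the sum are equal, and $\mathbb E\,\mathbb E_{f\sim P_m}d_m(f,\mu_M)\le8\delta$.

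**Removing the last outcome.** We have $|\Gamma_m-\Gamma_{m-1}|\le1$ pointwise, and hence $P_{m-1}\le e^2P_m$. By Jensen's inequality, the expected error of $\hat p$ is at most $8e^2\delta\le60\delta$. ∎

### B.4 Proof of Lemma 4

Let $u$ be the first evaluator, and put $\Lambda=k\ell$. Fix the query $z$.

A $(k,\ell)$-sample consists of a $k$-tuple $\mathbf z$ of arms and outcomes $o_1,\dots,o_\Lambda$. Here $o_j$ is drawn at the input $x_{(j)}(\mathbf z)$ of arm number $\lceil j/\ell\rceil$. Define
$$G_\Lambda(\mathbf z,o_{1:\Lambda})=u\big((\mathbf z,o_{1:\Lambda});z\big),\qquad G_{j-1}(\mathbf z,o_{1:j-1})=\mu_M\big(x_{(j)}(\mathbf z),\,G_j(\mathbf z,o_{1:j-1},\cdot)\big).$$
Then $\mathbb E_{\mathbf z\sim\nu^k}G_0(\mathbf z)=\mathbb E\,u(D;z)$.

**Construction.** We are given a sample $D'$ of $k\Lambda m$ arms with one outcome each. Split it into $k$-tuples. Form $\Lambda$ disjoint groups of $m-1$ tuples, and reserve one further tuple $\mathbf z'$.

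Set $\hat G_\Lambda=G_\Lambda$, which is known. For $j=\Lambda,\dots,1$, assign to each tuple $\mathbf z$ the item
$$w^{(j)}(\mathbf z)=\Big(x_{(j)}(\mathbf z),\ \big(\hat G_j(\mathbf z,o_{1:j-1},\cdot)\big)_{o_{1:j-1}\in\mathcal O^{j-1}}\Big),$$
repeating rewards until there are $q=U^\Lambda$ of them.

Each tuple in group $j$ supplies one such item and one outcome at its input. For any tuple $\mathbf z$, apply the rule of Lemma 3 to these $m-1$ examples and the test item $w^{(j)}(\mathbf z)$. Its predictions define $\hat G_{j-1}(\mathbf z,o_{1:j-1})\in[0,1]$ for all $o_{1:j-1}$.

The new evaluator is $u'(D';z)=\hat G_0(\mathbf z')$.

**Analysis.** For $\mathbf z\sim\nu^k$ independent of the groups, let
$$e_j=\mathbb E\max_{o_{1:j}}\big|\hat G_j(\mathbf z,o_{1:j})-G_j(\mathbf z,o_{1:j})\big|.$$
The function $\hat G_j$ depends only on groups $j+1,\dots,\Lambda$. Given those groups, the items of group $j$ and the test item are i.i.d. with finite support. Lemma 3 therefore applies.

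Since $|\mu_M(x,R)-\mu_M(x,R')|\le\|R-R'\|_\infty$, we get $e_{j-1}\le60\delta+e_j$. As $e_\Lambda=0$, it follows that
$$\big|\mathbb E\,u'(D';z)-\mathbb E\,u(D;z)\big|\le e_0\le60\Lambda\delta$$
for every query $z$. Both (E1) and (E2) transfer from $u$ to $u'$ with this additional error. ∎

## Appendix C. Proof of Theorem 3

**Lemma C.1.** *Algorithm 1 satisfies*
$$\mathbb E[V^*-V^{\hat\pi}]\le3H^2\beta+H^2\sqrt{\frac{\ln A}{2T}}.$$

*Proof.* Let $\mathbb P_h$ be the true transition kernel. Put $\hat V_{t,H+1}=0$ and
$$\zeta_{t,h}=\hat Q_{t,h}-r_h-\mathbb P_h\hat V_{t,h+1}.$$
This error vanishes for $h=H$ and for type $0$. For a pair of type $i\ge1$ at step $h<H$, it equals $(H-h)\big(v-\mu_{M_i}(z_h(s,a))\big)$.

Condition on all episodes collected before batch $(t,h)$. This fixes $\pi_t$ and the map $z_h$. Let $\nu_i$ be the law of $z_h(s_h,a_h)$ under $\pi_t$, given that the type is $i$. It has finite support. Given also the sequence of types in the batch, the sample $D_i$ of any type that is not short is drawn from $(\nu_i,M_i)$.

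*Optimism.* By (E1), and because $v=1$ for short types,
$$\mathbb E\,\zeta_{t,h}(s,a)\ge-H\beta\qquad\text{for every }(s,a).\tag{1}$$

*On-policy accuracy.* Add one independent episode of $\pi_t$ to the batch. Among these $m_1+1$ episodes, at most $Nk_1$ have a nonzero type that occurs at most $k_1$ times. By exchangeability, the new episode has a short type with probability at most $Nk_1/(m_1+1)\le\beta$. For the other nonzero types we apply (E2). Hence
$$\mathbb E\,\mathbb E_{\pi_t}\zeta_{t,h}(s_h,a_h)\le2H\beta.\tag{2}$$

*Decomposition.* For any policy $\pi$, telescoping gives
$$\mathbb E_\rho\hat V_{t,1}-V^\pi=\sum_h\mathbb E_\pi\big[\hat V_{t,h}(s_h)-\hat Q_{t,h}(s_h,a_h)+\zeta_{t,h}(s_h,a_h)\big].$$
Apply this to $\pi_t$ and to a fixed deterministic optimal policy $\pi^*$, and subtract:
$$V^*-V^{\pi_t}=\sum_h\mathbb E_{\pi^*}\big[\hat Q_{t,h}(s_h,a_h)-\hat V_{t,h}(s_h)\big]-\sum_h\mathbb E_{\pi^*}\zeta_{t,h}+\sum_h\mathbb E_{\pi_t}\zeta_{t,h}.$$
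By (1) and (2), the last two sums together contribute at most $3H^2\beta$ in expectation.

At each $(s,h)$, the policy runs exponential weights on gains in $[0,H]$. The standard regret bound gives, for every action $a$,
$$\sum_{t\le T}\big(\hat Q_{t,h}(s,a)-\hat V_{t,h}(s)\big)\le\frac{\ln A}{\lambda}+\frac{\lambda H^2T}{8}=H\sqrt{\frac{T\ln A}{2}}.$$
The law of $(s_h,a_h)$ under $\pi^*$ does not depend on $t$. Summing over $h$ and averaging over $t$ proves the lemma. ∎

**Approximate aggregation.** Couple the $k_1$ outcomes in $D_i$ with outcomes drawn from $M_i$. This changes the expectation of $u$ by at most $k_1\epsilon_p$. The true mean of the queried arm differs from its mean under $M_i$ by at most $\epsilon_p$. So each of (1) and (2) worsens by at most $H(k_1+1)\epsilon_p$. This gives the claim in Section 7.

**Proof of Theorem 3.** Put $\alpha=\varepsilon/(12H^2)$, so that $B=\mathfrak s((\alpha/6)^3)$. Since $\mathfrak s(\eta)\ge1/\eta$, we have
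$$B\ge(6/\alpha)^3\ge216/\alpha\qquad\text{and}\qquad\bar B\ge B^{13}.$$

Lemma 1 gives a $(k,\ell,\alpha)$-evaluator with $k<B$ and $k\ell\le2B^3$. Put $\delta=B^{-4}$. Then $60k\ell\delta\le120/B\le\alpha$.

We also have $(\delta/6)^3\ge B^{-13}$. A second application of Lemma 1 therefore gives a $(k',\ell',\delta)$-evaluator with $k'\ell'\le2\bar B^3$.

Lemma 4 now gives a $(k_1,1,2\alpha)$-evaluator with
$$k_1=k^2\ell\cdot\widetilde O\big(k'\ell'\delta^{-4}(k\ell)^2\ln^3U\big)=\widetilde O\big(\bar B^3B^{26}\ln^3U\big)=\widetilde O\big(\bar B^5\ln^3U\big).$$

Run Algorithm 1 with $\beta=2\alpha$ and $T=\lceil2H^4\varepsilon^{-2}\ln A\rceil$. By Lemma C.1, the expected suboptimality is at most $\varepsilon/2+\varepsilon/2$.

The number of episodes is
$$T(H-1)m_1=O\big(Nk_1H^7\varepsilon^{-3}\ln A\big).$$
Finally, $H^7\varepsilon^{-3}\le B^2\le\bar B^{2/13}$, and the hidden logarithms are $O\big((\bar B\ln U)^{1/2}\big)$. The total is $O(N\bar B^6\ln^4U\ln A)$.

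If $\mathfrak s(\eta)\le(d/\eta)^p$, then $B\le\big(d(72H^2/\varepsilon)^3\big)^p$ and $\bar B\le(dB^{13})^p$. This gives the last statement. ∎

**Proof of Corollary 1.** The implications (a)⇒(b) and (c)⇒(d) are immediate.

Theorem 1 gives (a)⇒(c). It also gives (b)⇒(d), after we decrease $c$ to absorb powers of $\log B$.

For (d)⇒(e), suppose $n(\varepsilon,B)\le PB^{1-c}$ with $P=\mathrm{poly}(d,1/\varepsilon)$, where we may take $c\le1$. Then $n(\varepsilon,B)+1\le\varepsilon B$ as soon as $B\ge((P+1)/\varepsilon)^{1/c}$.

Theorem 3 gives (e)⇒(a). ∎
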